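\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\newcommand{\scal}[2]{\left\langle {#1} \middle| {#2} \right\rangle}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\re}{\mathrm{Re}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{remm}{Remark}
\newtheorem{exmp}{Example}
\newtheorem{pb}{Problem}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\square$\\}
\newenvironment{rem}{\begin{remm}\rm }{\hfill$\lrcorner$\end{remm}}

\begin{document}
\title{\LARGE An elementary proof of the direct Lyapunov instability condition for reaction-diffusion-ODE systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a scalar reaction-diffusion equation with constant coefficients on an interval, in feedback with a linear finite-dimensional system. Bajodek, Lhachemi and Valmorbida showed that the loop is not asymptotically stable when a certain pair of linear matrix inequalities is infeasible. Their argument goes through a Riesz basis and a converse Lyapunov theorem. We prove the same statement with linear algebra and one separating hyperplane. The proof also gives an equivalence: the inequalities are infeasible exactly when the projection space contains an eigenfunction whose eigenvalue has nonnegative real part. With Legendre polynomials, the exact test therefore misses some unstable systems at every order, contrary to a conjecture of these authors. Short proofs of their spectral and converse Lyapunov criteria, in corrected form, are included.
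\end{abstract}

\section{Introduction}

A diffusive plant driven through its boundary by a finite-dimensional controller is described by a partial differential equation (PDE) coupled with an ordinary differential equation (ODE). The stability of such a loop cannot be read from its two components. It can be certified by linear matrix inequalities (LMIs) built on Legendre polynomials~\cite{Baudouin}, on a spectral reduction~\cite{Lhachemi} or on integral operators~\cite{Das}. The failure of these sufficient conditions does not prove instability.

In the opposite direction, Bajodek, Lhachemi and Valmorbida~\cite{BLV} proposed a certificate of instability. They restrict the Lyapunov inequalities to a finite-dimensional space, and their main theorem \cite[Theorem~3]{BLV} states that the loop is unstable if the resulting LMIs have no solution. Their proof is the only one we know. It locates the high-frequency eigenvalues by Rouch\'e's theorem, obtains a Riesz basis from a Bari-type theorem, expands the semigroup in this basis, builds a Lyapunov functional in the manner of Datko~\cite{Datko}, and finally projects this functional.

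In this paper, we remove all of these steps. The projection space is closed under differentiation, so the differential equations act on it exactly as a matrix $A_n$, and the boundary conditions as a matrix $K_n$. The LMIs then say that the pair $(K_n,A_n)$ is detectable. An undetectable mode satisfies both the equations and the boundary conditions. It is thus a true solution of the loop, and it does not decay. Not even well-posedness is needed.

The matrix tools are classical. The eigenvector test for detectability is due to Hautus~\cite{Hautus}, and its LMI counterpart is standard~\cite{Boyd}. Proving such equivalences by separation and factorization of the dual variable is the method of Rantzer~\cite{Rantzer} and of Balakrishnan and Vandenberghe~\cite{BV}; see also~\cite{Cain}. We write this argument out in full. Our contribution is to recognize the test of~\cite{BLV} as a detectability test and to draw the consequences.

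Section~II presents the system. The main result is Theorem~\ref{thm:main}, and \emph{its whole proof lies in Sections~\ref{sec:functional} and~\ref{sec:direct}}, which can be read directly after Section~II. Sections~\ref{sec:spectral} and~\ref{sec:converse} treat the spectral and converse criteria of~\cite{BLV} by standard semigroup arguments, without a Riesz basis. Both criteria need a correction, explained in Remarks~\ref{rem:poles} and~\ref{rem:coercive}. Section~\ref{sec:examples} determines the outcome of the test for Legendre polynomials and applies it to the two examples of~\cite{BLV}.

\textit{Notation:} The set of real symmetric positive definite matrices of size $n$ is $\mathbb{S}^n_+$. The relations $M\succ0$ and $M\succeq0$ mean that $M$ is symmetric and positive definite or semidefinite. We write $\He(M)=M+M^\top$, $\tr$ for the trace, $^\ast$ for the adjoint and $|\cdot|$ for the Euclidean norm. We set $\mathrm{sinhc}(\sigma)=\sinh(\sigma)/\sigma$, with $\mathrm{sinhc}(0)=1$. The state space is $\mathcal{H}=\mathbb{R}^{n_x}\times L^2(0,\theta_i)$, with norm $\|(x,z)\|^2=|x|^2+\|z\|_{L^2}^2$ and scalar product $\scal{\cdot}{\cdot}$. Spaces are complexified when eigenvalues are discussed.

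\section{Problem statement}

\subsection{Reaction-diffusion and ODE interconnected system}

The system studied in~\cite{BLV} is
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
\dot{x}(t) &= A x(t) + B \partial_{\theta}z(t,\theta_o),\\
\partial_{t}z(t,\theta) &= (\nu\partial_{\theta\theta}+ \lambda) z(t,\theta),\quad \theta\in(0,\theta_i),\\
z(t,0)&=Cx(t),\qquad z(t,\theta_i)=0,
\end{aligned}
\right.
\end{equation}
with arbitrary $A\in\mathbb{R}^{n_x\times n_x}$, $B\in\mathbb{R}^{n_x\times 1}$, $C\in\mathbb{R}^{1\times n_x}$, $\lambda\in\mathbb{R}$, $\nu>0$, $\theta_i>0$ and $\theta_o\in[0,\theta_i]$. Its operator is
\begin{equation}\label{eq:A}
\mathcal{A}(x,z)=\big(Ax+Bz'(\theta_o),\ \nu z''+\lambda z\big).
\end{equation}
The domain $\mathcal{D}$ consists of the pairs $(x,z)\in\mathbb{R}^{n_x}\times H^2(0,\theta_i)$ such that $z(0)=Cx$ and $z(\theta_i)=0$.

\subsection{Problem statement}

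\begin{defn}
System~\eqref{eq:system} is globally asymptotically stable if its origin is Lyapunov stable in $\mathcal{H}$ and all its solutions tend to zero in $\mathcal{H}$. As in~\cite{BLV}, it is called unstable otherwise.
\end{defn}

An \emph{unstable mode} is a nonzero $f\in\mathcal{D}$ such that $\mathcal{A}f=sf$ with $\re(s)\geq0$. A system with an unstable mode is unstable. Indeed, the real and imaginary parts of $e^{st}f$ solve~\eqref{eq:system}, and they cannot both tend to zero since $\|e^{st}f\|\geq\|f\|$.

\begin{pb}
Extract an unstable mode of~\eqref{eq:system} directly from the infeasibility of the LMIs in \cite[Theorem~3]{BLV}.
\end{pb}

\section{Spectral analysis}\label{sec:spectral}

This section shows that every unstable system has an unstable mode. It is not used in the proof of Theorem~\ref{thm:main}. We make the boundary conditions homogeneous, as is done for instance in~\cite{Lhachemi}, and treat the coupling as a perturbation.

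\subsection{Characteristic equation}

The solutions of $\nu z''+\lambda z=sz$ that vanish at $\theta_i$ are the multiples of
\begin{equation*}
\psi(s,\theta)=(\theta_i-\theta)\,\mathrm{sinhc}\Big(\sqrt{\tfrac{s-\lambda}{\nu}}\,(\theta_i-\theta)\Big).
\end{equation*}
Substituting into the ODE and into $z(0)=Cx$ shows that the eigenvalues of $\mathcal{A}$ are the zeros of the entire function
\begin{equation}\label{eq:chi}
\chi(s)=\det\begin{bmatrix}sI-A&-B\partial_\theta\psi(s,\theta_o)\\-C&\psi(s,0)\end{bmatrix}.
\end{equation}
Where $\psi(s,0)\neq0$, a Schur complement gives $\chi(s)=\psi(s,0)\Delta(s)$. Here $\Delta(s)=\det(sI-A-BH(s)C)$ and $H(s)=\partial_\theta\psi(s,\theta_o)/\psi(s,0)$ are the functions used in~\cite{BLV}.

\subsection{Spectral condition}

We use three textbook facts from~\cite{EN}.
\begin{itemize}
\item[(F1)] A nonpositive self-adjoint operator generates an analytic semigroup (Section~II.4).
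\item[(F2)] If $\mathcal{A}_0$ generates an analytic semigroup and, for each $\varepsilon>0$, $\|\mathcal{B}f\|\leq\varepsilon\|\mathcal{A}_0f\|+c_\varepsilon\|f\|$ on its domain, then $\mathcal{A}_0+\mathcal{B}$, with the same domain, generates one too (Theorem~III.2.10).
\item[(F3)] The spectrum of the generator of an analytic semigroup meets each right half-plane in a bounded set, and the supremum of its real parts is the growth bound of the semigroup (Theorem~II.4.6 and Corollary~IV.3.12).
\end{itemize}

\begin{thm}\label{thm:spectral}
The operator $\mathcal{A}$ generates an analytic semigroup $\mathcal{T}$ on $\mathcal{H}$. System~\eqref{eq:system} is globally asymptotically stable if and only if $\chi$ has no zero with $\re(s)\geq0$. In that case $\|\mathcal{T}(t)\|$ decays exponentially.
\end{thm}
\begin{proof}
Let $\rho(\theta)=1-\theta/\theta_i$ and $u=z-\rho Cx$. The isomorphism $(x,z)\mapsto(x,u)$ of $\mathcal{H}$ maps $\mathcal{D}$ onto $\mathbb{R}^{n_x}\times(H^2\cap H^1_0)$. It turns $\mathcal{A}$ into $\mathcal{A}_0+\mathcal{B}$, where $\mathcal{A}_0(x,u)=(0,\nu u'')$ and
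\begin{align*}
\mathcal{B}(x,u)&=\big(g,\ \lambda u+\rho C(\lambda x-g)\big),\\
g&=(A-BC/\theta_i)x+Bu'(\theta_o).
\end{align*}
The operator $\mathcal{A}_0$ is self-adjoint and nonpositive. Since $H^2$ embeds compactly in $C^1[0,\theta_i]$, we have $|u'(\theta_o)|\leq\varepsilon\|u''\|_{L^2}+c_\varepsilon\|u\|_{L^2}$ for each $\varepsilon>0$. Generation follows from (F1) and (F2).

By the same bound, the graph norm of $\mathcal{A}$ is equivalent to the norm of $\mathbb{R}^{n_x}\times H^2$. The resolvent is thus compact, and the spectrum is a discrete set of eigenvalues. By (F3), only finitely many of them satisfy $\re(s)\geq-1$. If none satisfies $\re(s)\geq0$, the growth bound is therefore negative. Otherwise there is an unstable mode.
\end{proof}

\begin{rem}\label{rem:poles}
In \cite[Theorem~1]{BLV}, the criterion is written with $\Delta$ instead of $\chi$. Their zeros can differ only at the points $\lambda-\nu(k\pi/\theta_i)^2$, $k\geq1$, so the two statements agree when $\lambda<\nu(\pi/\theta_i)^2$. In general the factor $\psi(s,0)$ must be kept. If $B=0$, $A$ is Hurwitz and $\lambda>\nu(\pi/\theta_i)^2$, all zeros of $\Delta$ have negative real part, yet $(0,\sin(\pi\theta/\theta_i))$ is an unstable mode.
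\end{rem}

\section{Lyapunov analysis}

\subsection{Projected Lyapunov functional}\label{sec:functional}

We first recall the test of~\cite{BLV}. Fix $n\in\mathbb{N}$ and real functions $\Phi_n=[\varphi_0\ \cdots\ \varphi_{n-1}]^\top$ that are orthonormal in $L^2(0,\theta_i)$ and satisfy
\begin{equation}\label{eq:diff}
\Phi_n'=\Delta_n\Phi_n
\end{equation}
for some $\Delta_n\in\mathbb{R}^{n\times n}$. Such functions are smooth. The map
\begin{equation*}
J\xi=(x,\Phi_n^\top\zeta),\qquad \xi=\begin{bsmallmatrix}x\\\zeta\end{bsmallmatrix}\in\mathbb{R}^{n_x+n},
\end{equation*}
is an isometry onto a subspace $H_n$ of $\mathcal{H}$. Set $B_n=B\Phi_n^\top(\theta_o)\Delta_n^\top$, $L_n=\lambda I+\nu(\Delta_n^\top)^2$ and
\begin{equation*}
A_n=\begin{bmatrix}A&B_n\\0&L_n\end{bmatrix},\qquad
K_n=\begin{bmatrix}C&-\Phi_n^\top(0)\\0&-\Phi_n^\top(\theta_i)\end{bmatrix}.
\end{equation*}
By~\eqref{eq:A} and~\eqref{eq:diff}, these matrices describe the system on $H_n$ without any approximation:
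\begin{equation}\label{eq:exact}
J\xi\in\mathcal{D}\iff K_n\xi=0,\quad\text{and then}\quad\mathcal{A}J\xi=JA_n\xi.
\end{equation}

In~\cite{BLV}, a quadratic functional on $H_n$ and its time derivative are represented by
\begin{align*}
\Psi_n^+&=\begin{bmatrix}P&Q_n\\Q_n^\top&T_n\end{bmatrix},\\
\Psi_n^-&=\He\begin{bmatrix}PA&PB_n+A^\top Q_n+Q_nL_n\\0&B_n^\top Q_n+T_nL_n\end{bmatrix}.
\end{align*}
The test asks for $(P,Q_n,T_n)\in\mathbb{S}^{n_x}_+\times\mathbb{R}^{n_x\times n}\times\mathbb{S}^n_+$ with
\begin{equation}\label{eq:LMI}
\Psi_n^+\succ0,\qquad\Pi_n^\top\Psi_n^-\Pi_n\prec0,
\end{equation}
where the columns of $\Pi_n$ form a basis of $\ker K_n$. The second inequality is void if this kernel is trivial.

Block multiplication gives $\Psi_n^-=\He(\Psi_n^+A_n)$, and every positive definite matrix is of the form $\Psi_n^+$. Hence~\eqref{eq:LMI} is feasible if and only if some $S\succ0$ satisfies
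\begin{equation}\label{eq:S}
\xi^\top SA_n\xi<0\qquad\text{for all real }\xi\in\ker K_n\setminus\{0\}.
\end{equation}

\subsection{Direct Lyapunov condition}\label{sec:direct}

The last assertion below is \cite[Theorem~3]{BLV}.

\begin{thm}\label{thm:main}
Let $n\in\mathbb{N}$ and let $\Phi_n$ be any orthonormal family satisfying~\eqref{eq:diff}. The LMIs~\eqref{eq:LMI} are infeasible if and only if the complexification of $H_n$ contains an unstable mode. In particular, if they are infeasible, then system~\eqref{eq:system} is unstable.
\end{thm}
\begin{proof}
Suppose that~\eqref{eq:LMI} is infeasible. Then $\ker K_n\neq\{0\}$, so the compact convex set
\begin{equation*}
\mathcal{C}=\{\He(A_nX)\ :\ X\succeq0,\ \tr(X)=1,\ K_nX=0\}
\end{equation*}
is nonempty. We claim that it contains a matrix $Y\succeq0$. If not, a hyperplane strictly separates $\mathcal{C}$ from the closed cone of positive semidefinite matrices: there are a symmetric matrix $S$ and a scalar $c$ with
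\begin{equation*}
\tr(SY)<c<\tr(SZ)\qquad\text{for all }Y\in\mathcal{C},\ Z\succeq0.
\end{equation*}
Taking $Z=0$ gives $c<0$, and scaling $Z$ gives $S\succeq0$. Taking $X=\xi\xi^\top$ gives $2\xi^\top SA_n\xi<c$ for all unit vectors $\xi\in\ker K_n$. Thus $S+\varepsilon I\succ0$ satisfies~\eqref{eq:S} for small $\varepsilon>0$, a contradiction.

Take $Y=\He(A_nX)\succeq0$ in $\mathcal{C}$, and write $X=UU^\top$ with $U$ of full column rank. Then $K_nU=0$ and
\begin{equation*}
Y=(A_nU)U^\top+U(A_nU)^\top.
\end{equation*}
If $U^\top v=0$, then $v^\top Yv=0$, which forces $Yv=0$ because $Y\succeq0$. This reads $U(A_nU)^\top v=0$, so $(A_nU)^\top v=0$. Hence the range of $A_nU$ lies in that of $U$, that is, $A_nU=UF$ for a square matrix $F$.

Now $Y=U\He(F)U^\top$ and $U^\top$ is onto, so $\He(F)\succeq0$. Choose any eigenpair $F\eta=s\eta$. Then
\begin{equation*}
2\re(s)|\eta|^2=\eta^\ast\He(F)\eta\geq0.
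\end{equation*}
The vector $\xi=U\eta\neq0$ satisfies $K_n\xi=0$ and $A_n\xi=s\xi$. By~\eqref{eq:exact}, $J\xi$ is an unstable mode, and the system is unstable.

Conversely, let $J\xi$ be an unstable mode. By~\eqref{eq:exact}, $K_n\xi=0$ and $\re(\xi^\ast SA_n\xi)=\re(s)\,\xi^\ast S\xi\geq0$ for every $S\succ0$. Condition~\eqref{eq:S}, applied to the real and imaginary parts of $\xi$, would make this number negative.
\end{proof}

\subsection{Converse Lyapunov condition}\label{sec:converse}

For completeness, we turn to the functionals of~\cite{BLV} on the whole space. For $f=(x,z)\in\mathcal{H}$, they are
\begin{equation}\label{eq:V}
\begin{aligned}
\mathcal{V}(f)={}&x^\top Px+2\int_0^{\theta_i}x^\top Q(\theta)z(\theta)\,\mathrm{d}\theta\\
&+\int_0^{\theta_i}\!\!\int_0^{\theta_i}z(\theta_1)T(\theta_1,\theta_2)z(\theta_2)\,\mathrm{d}\theta_1\mathrm{d}\theta_2,
\end{aligned}
\end{equation}
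where we take $P,T$ symmetric and $Q,T$ square integrable. Equivalently, $\mathcal{V}(f)=\scal{f}{\mathcal{P}f}$ with $\mathcal{P}$ self-adjoint and Hilbert--Schmidt. Call $\mathcal{V}$ \emph{dissipative} if, for some $\gamma>0$,
\begin{equation*}
\dot{\mathcal{V}}(f):=2\scal{\mathcal{P}f}{\mathcal{A}f}\leq-\gamma\|f\|^2\qquad\text{for all }f\in\mathcal{D}.
\end{equation*}
The following proof uses Datko's integral~\cite{Datko}.

\begin{thm}\label{thm:converse}
System~\eqref{eq:system} is globally asymptotically stable if and only if some dissipative functional~\eqref{eq:V} is positive on $\mathcal{H}\setminus\{0\}$. In that case, every dissipative functional~\eqref{eq:V} is positive on $\mathcal{H}\setminus\{0\}$.
\end{thm}
\begin{proof}
If $\mathcal{V}$ is dissipative, integration gives
\begin{equation*}
\mathcal{V}(f)\geq\mathcal{V}(\mathcal{T}(\tau)f)+\gamma\int_0^\tau\|\mathcal{T}(t)f\|^2\,\mathrm{d}t
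\end{equation*}
for $f\in\mathcal{D}$, and by density for $f\in\mathcal{H}$. If the system is globally asymptotically stable, letting $\tau\to\infty$ shows that $\mathcal{V}$ is positive. If $\mathcal{V}$ is positive, all trajectories are square integrable. There is then no unstable mode, and Theorem~\ref{thm:spectral} gives stability.

It remains to find a dissipative functional when $\mathcal{T}$ decays exponentially. The operator
\begin{equation}\label{eq:P}
\mathcal{P}=\int_0^\infty\mathcal{T}(t)^\ast\mathcal{T}(t)\,\mathrm{d}t
\end{equation}
gives $\dot{\mathcal{V}}(f)=-\|f\|^2$, and we check that it is Hilbert--Schmidt. For $t\leq1$, analyticity shows that $\mathcal{T}(t)$ maps $\mathcal{H}$ into $\mathbb{R}^{n_x}\times H^2$ with norm $O(t^{-1})$. Since $\|z\|_{H^1}^2\leq c\|z\|_{L^2}\|z\|_{H^2}$, it maps $\mathcal{H}$ into $\mathbb{R}^{n_x}\times H^1$ with norm $O(t^{-1/2})$. The embedding of $H^1$ in $L^2$ is Hilbert--Schmidt, as the cosine basis shows. Thus $\|\mathcal{T}(t)\|_{\mathrm{HS}}=O(t^{-1/2})$ for $t\leq1$. For $t\geq1$, we have $\|\mathcal{T}(t)\|_{\mathrm{HS}}\leq\|\mathcal{T}(1)\|_{\mathrm{HS}}\|\mathcal{T}(t-1)\|$. So~\eqref{eq:P} converges in Hilbert--Schmidt norm.
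\end{proof}

In particular, suppose that $\dot{\mathcal{V}}(x,z)=-|x|^2-w\|z\|_{L^2}^2$ with $w>0$. If $\mathcal{V}$ is not positive definite on $H_n$, then the system is unstable. This is the converse test of \cite[Corollary~2]{BLV}, with the identity for $\dot{\mathcal{V}}$ in place of the kernel equations derived from it there.

\begin{rem}\label{rem:coercive}
Theorems~2 and~4 of~\cite{BLV} assert the stronger bound $\mathcal{V}(f)\geq\gamma_1\|f\|^2$ with $\gamma_1>0$. No functional~\eqref{eq:V} satisfies it: $\mathcal{P}$ is compact, so $\mathcal{V}$ tends to zero along every orthonormal sequence. Positivity is the correct statement, and it suffices for the instability tests of~\cite{BLV}. The lack of coercivity of Datko's functional is well known~\cite{Jacob}.
\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Legendre polynomials}

In this section, $\Phi_n$ consists of the normalized Legendre polynomials of degree less than $n$ on $[0,\theta_i]$. Theorem~\ref{thm:main} then decides the test in closed form.

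\begin{cor}\label{cor:legendre}
For Legendre polynomials and $n\geq2$, the LMIs~\eqref{eq:LMI} are infeasible if and only if at least one of the following holds.
\begin{itemize}
\item[(a)] $Ax=sx$ and $Cx=0$ for some $x\neq0$ and $\re(s)\geq0$.
\item[(b)] $\lambda\geq0$ and $\det(\lambda I-A+BC/\theta_i)=0$.
\end{itemize}
If neither holds, the LMIs are feasible for every $n\in\mathbb{N}$.
\end{cor}
\begin{proof}
Let $(x,z)$ be an unstable mode with $z$ polynomial. If $z=0$, we obtain (a). Otherwise, comparing degrees in $\nu z''=(s-\lambda)z$ gives $s=\lambda$ and $z''=0$. The boundary conditions give $z=(1-\theta/\theta_i)Cx$, so $x\neq0$. The ODE becomes $(A-BC/\theta_i)x=\lambda x$, which gives (b). Conversely, under (a) or (b), these formulas define an unstable mode with $z$ of degree at most one.
\end{proof}

The exact test thus gains nothing beyond $n=2$, whereas the computations in~\cite{BLV} improve with $n$. The next result shows that the \emph{margin} of feasibility does detect every instability. For $n\geq2$, let $m_n$ be the largest $m\geq0$ for which some $S$ with $0\preceq S\preceq I$ satisfies
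\begin{equation}\label{eq:margin}
2\xi^\top SA_n\xi\leq-m|\xi|^2\qquad\text{for all real }\xi\in\ker K_n.
\end{equation}

\begin{cor}\label{cor:margin}
For Legendre polynomials, $\inf_n m_n>0$ if system~\eqref{eq:system} is globally asymptotically stable. Otherwise, $m_n=O(r^{-n})$ for every $r>1$.
\end{cor}
\begin{proof}
In the stable case, take $S=J^\ast\mathcal{P}J/\|\mathcal{P}\|$ with $\mathcal{P}$ as in~\eqref{eq:P}. By~\eqref{eq:exact}, $m_n\geq1/\|\mathcal{P}\|$.

Otherwise, Theorem~\ref{thm:spectral} provides an unstable mode $f=(x,z)$, and $z$ is entire in $\theta$. Let $p_n$ be its Taylor polynomial of degree $n-1$, corrected by an affine function so as to agree with $z$ at $0$ and $\theta_i$. Cauchy's estimates give $\|p_n-z\|_{H^2}=O(r^{-n})$. Write $(x,p_n)=J\xi$. Then $K_n\xi=0$, $|\xi|\to\|f\|$, and
\begin{equation*}
|(A_n-sI)\xi|=\|(\mathcal{A}-s)(J\xi-f)\|=O(r^{-n}).
\end{equation*}
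Apply~\eqref{eq:margin} to the real and imaginary parts of $\xi$. Since $\re(s)\,\xi^\ast S\xi\geq0$, we obtain
\begin{equation*}
m_n|\xi|^2\leq-2\re(\xi^\ast SA_n\xi)\leq2|\xi|\,|(A_n-sI)\xi|,
\end{equation*}
which proves the claim.
\end{proof}

\begin{rem}
A solver with a fixed tolerance cannot tell such a small margin from infeasibility. This is a plausible explanation of the figures in~\cite{BLV}, which we have not recomputed.
\end{rem}

\subsection{A scalar example}

\begin{exmp}
As in \cite[Example~1]{BLV}, let $A=a$, $B=b$, $C=1$ and $\theta_o=\theta_i$.
\end{exmp}

By Corollary~\ref{cor:legendre}, the LMIs are infeasible only if $\lambda=a-b/\theta_i\geq0$. Take $a=\lambda=0$, $b=-1$ and $\nu=\theta_i=1$. The LMIs are then feasible at every order. However, $\chi(s)=\sqrt{s}\sinh\sqrt{s}-1$ has a positive zero, so the system has an exponentially growing solution. The necessity conjectured in the abstract of~\cite{BLV} therefore fails for the direct test with Legendre polynomials.

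Feasibility at $n=2$ can be checked by hand. The space $H_2\cap\mathcal{D}$ is spanned by $f=(1,1-\theta)$, and $\mathcal{A}f=(1,0)$. The form $(x-2z(0))^2+\|z\|_{L^2}^2$ is positive definite on $H_2$, and its derivative at $f$ in the direction $\mathcal{A}f$ equals $-2$.

\subsection{Multivariable ODE example}

\begin{exmp}
As in \cite[Example~2]{BLV}, let $A=\begin{bsmallmatrix}0&1\\-4&-4\end{bsmallmatrix}$, $B=\begin{bsmallmatrix}0\\\theta_i\end{bsmallmatrix}$, $C=\begin{bsmallmatrix}1&0\end{bsmallmatrix}$ and $\lambda>0$.
\end{exmp}

The pair $(C,A)$ is observable, and the determinant in (b) is $\lambda^2+4\lambda+5>0$. The Legendre LMIs are thus feasible at all orders and for all values of the remaining parameters. Now take $\nu=\lambda=1$, $\theta_i=3\pi/2$ and $\theta_o=\pi$. Then $\psi(0,\theta)=\sin(\theta_i-\theta)$, and~\eqref{eq:chi} gives $\chi(0)=-4$. For large real $s$, we have $\psi(s,0)>0$ and $H(s)=O(\sqrt{s})$, so $\chi(s)>0$. Hence $\chi$ has a positive zero, and this system is unstable as well.

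\section{Conclusions}

The direct Lyapunov instability condition of~\cite{BLV} is a statement about two matrices, one for the dynamics and one for the boundary conditions. Infeasibility produces an unstable eigenvector of the first in the kernel of the second, and this vector is an exact mode of the coupled system. This proves the condition for all parameters and all admissible bases, without any infinite-dimensional theory.

The same proof shows that the exact test only sees modes lying in the projection space. For Legendre polynomials, stability is characterized by a feasibility margin that is uniform in the order. Explicit bounds on the order and the margin needed to conclude are left for future work.

\end{document}
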